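# CONICALLY SURJECTIVE OPERATORS AND THE CLASS $L\log^{1/2}L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Banach lattices whose positive cone cannot be mapped, by a bounded linear operator, onto an infinite dimensional Banach space. Every Banach function space on $[0,1]$ contained in $L\log^{1/2}L$ maps its positive cone onto $\ell_2$. In contrast, every rearrangement invariant space with the Fatou property that is not contained in this class includes a separable reflexive Banach function space for which only finite dimensional targets are possible. Over such a space, Robinson's condition for a system $Tx=0$, $x\ge0$, fails at every feasible point whenever the target of $T$ is infinite dimensional.

**0. Introduction.** Let $X,Y$ be real Banach spaces and $K\subseteq X$ a closed convex cone. Following Turinici [19], an operator $A\in L(X,Y)$ is called *$K$-surjective* if $A(K)=Y$, and $L^s(X,Y;K)$ denotes the set of these operators. Section 2 of [19] shows that this set is open, and uses it to solve nonlinear equations within $x_0+K$. The dimension of $Y$ is unrestricted there, although the later applications to programming have $Y=R^p$. We ask whether infinite dimensional targets are available at all, for the most common cones:

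(Q) *If $X$ is an infinite dimensional Banach lattice and $K=X_+$, is $L^s(X,Y;K)$ nonempty for some infinite dimensional Banach space $Y$?*

Every $R^p$ is a possible target: take $2p$ disjoint positive nonzero vectors and send them to $\pm e_1,\dots,\pm e_p$. For $X=\ell_r$, the operator $x\mapsto(x_{2n}-x_{2n-1})_n$ maps $K$ onto $X$. We call $X$ *conically finite* when the answer to (Q) is negative. We have not found this question in the literature. The answer has two parts.

a) The *structural* part (Theorem 2.1) characterizes conically finite lattices through disjoint sequences in the dual. Such a lattice is reflexive, and it is not isomorphic to a proper quotient of itself (Theorem 2.2).

b) The *metric* part (Theorem 5.2) is the main result. A rearrangement invariant space on $[0,1]$ with the Fatou property includes a conically finite Banach function space if and only if it is not contained in $L\log^{1/2}L$. There is even a separable reflexive conically finite function space $X$ with
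$$L\log^{1/2}L\subseteq X\subseteq L\log^{\alpha}L\quad\text{for all }0<\alpha<1/2.$$

The closest earlier work concerns sequence spaces: Gowers' space [10], whose dual was analysed by Ferenczi and Rosendal [9]. Combined with part a), their results give an atomic example. Part b) needs an atomless one with prescribed integrability. We obtain it from a Gaussian estimate (Section 3) and a vector valued form of Gowers' construction (Section 4). Section 6 returns to constrained equations.

**1. Balanced subspaces.** From now on $X$ is an infinite dimensional Banach lattice, $K=X_+$, and $B_X$ is the closed unit ball. A linear subspace $Z$ of a normed lattice is called *$c$-balanced*, where $0<c\le1$, if

(1D1) $\|z^+\|\ge c\|z\|,\quad z\in Z.$

The same inequality then holds for $z^-$, and on the closure of $Z$. *Balanced* means $c$-balanced for some $c$.

**Proposition 1.1.** *An operator $A\in L(X,Y)$ is $K$-surjective if and only if, for some $c>0$,*

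(1.1) $\|(A^*y^*)^+\|\ge c\|y^*\|,\quad y^*\in Y^*.$

*In that case $A^*(Y^*)$ is balanced and isomorphic to $Y^*$. Conversely, if $X$ is reflexive and $Z\subseteq X^*$ is closed and balanced, then $L^s(X,Z^*;K)\neq\emptyset$.*

**Proof.** The convex set $D=A(K\cap B_X)$ has support function $y^*\mapsto\|(A^*y^*)^+\|$. So (1.1) means that $cB_Y\subseteq\operatorname{cl}D$.

If $A(K)=Y$, then $\operatorname{cl}D$ is absorbing, hence a neighborhood of $0$ by Baire's theorem. If $cB_Y\subseteq\operatorname{cl}D$, successive approximation writes each $y\in cB_Y$ as $A(\sum_{n\ge0}2^{-n}x_n)$ with $x_n\in K\cap B_X$.

The second assertion follows from (1.1). For the last, apply (1.1) to the evaluation map $X\to Z^*$, whose adjoint is the inclusion of $Z=Z^{**}$ in $X^*$. **q.e.d.**

This is the lattice form of the open mapping theorem for cones; see Robinson [15], and de Jeu and Messerschmidt [8].

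**Lemma 1.2.** *Let $(z_n)_{n\ge1}$ be unit vectors in a $c$-balanced subspace, and let $(w_n)$ be disjoint vectors with $\|z_n-w_n\|\le2^{-n}c/8$. Then the span of $(w_n)$ is $(c/2)$-balanced.*

**Proof.** Let $w=\sum a_nw_n$ and $z=\sum a_nz_n$ be finite sums. Disjointness gives $|a_n|\le2\|w\|$, so $\|z-w\|\le c\|w\|/4$. Hence $\|w^+\|\ge c\|z\|-\|z-w\|\ge c\|w\|/2$. **q.e.d.**

We use two known theorems:

- A Banach lattice is reflexive if and only if it has no sublattice isomorphic to $c_0$ or $\ell_1$ (Lozanovskii; see [1]).
- If the dual of a real Banach space has an infinite dimensional closed subspace with no normalized weak\*-null sequence, then the space contains $\ell_1$ (Hagler and Johnson [12]).

**Proposition 1.3.** *If $X$ is not reflexive, then $L^s(X,Y;K)\ne\emptyset$ for $Y=\ell_2$ or for $Y=c_0$.*

**Proof.** Suppose first that $X$ contains a sequence $(x_n)$ equivalent to the basis of $\ell_1$. By Rosenthal's theorem, one of $(x_n^+)$, $(x_n^-)$ has a subsequence $(p_n)$ with the same property. Send $(p_n)$ to a dense sequence in the unit ball of $\ell_2$. The resulting operator on the closed span of $(p_n)$ is $2$-summing by Grothendieck's theorem, so it extends to $X$. The extension satisfies (1.1).

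Otherwise $X$ contains no copy of $\ell_1$, and so it contains a disjoint positive sequence $(p_n)$ equivalent to the basis of $c_0$. Choose bounded biorthogonal functionals $p_n^*\in X^*$. The sequence $d_n=p_{2n}^*-p_{2n+1}^*$ is equivalent to the basis of $\ell_1$. By [12], its closed span contains a normalized weak\*-null sequence, whose coordinates tend to zero. After extraction, perturbation and rescaling, we obtain a weak\*-null sequence
$$z_k=\sum_{n\in F_k}a_nd_n,\qquad\sum_{n\in F_k}|a_n|=1,$$
with disjoint finite sets $F_k$. Define $A:X\to c_0$ by $Ax=(z_k(x))_k$.

Given $y\in c_0$ and $n\in F_k$, put $q_n=p_{2n}$ if $a_ny_k\ge0$, and $q_n=p_{2n+1}$ otherwise. Then $x=\sum_k|y_k|\sum_{n\in F_k}q_n$ lies in $K$, and $Ax=y$. **q.e.d.**

**2. Conically finite lattices.** A subspace is *majorizing* if every vector is dominated by one of its elements. A sequence $(z_n)$ is *almost disjoint* if $\|z_n-w_n\|\to0$ for some disjoint sequence $(w_n)$.

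**Theorem 2.1.** *The following are equivalent:*

i) *$X$ is conically finite;*

ii) *every closed majorizing subspace of $X$ has finite codimension;*

iii) *$X^*$ has no infinite dimensional balanced subspace;*

iv) *$X$ is reflexive, every infinite dimensional subspace of $X^*$ contains a normalized almost disjoint sequence, and there is no disjoint sequence $u_1,v_1,u_2,v_2,\dots$ of nonzero vectors in $X^*$ with $(u_n)$ equivalent to $(v_n)$.*

**Proof.** We have $A(K)=Y$ exactly when $A$ is onto and $\ker A+K=X$. The latter says that $\ker A$ is majorizing, so i) and ii) are equivalent. By Propositions 1.1 and 1.3, i) and iii) are equivalent and imply reflexivity.

Assume iii). Suppose that $(u_n)$ and $(v_n)$ are as in iv) and are $C$-equivalent. For $z=\sum a_n(|u_n|-|v_n|)$ we have
$$\|z^-\|\le\Big\|\sum a_n^-u_n\Big\|+\Big\|\sum a_n^+v_n\Big\|\le2C\|z^+\|.$$
These vectors form a balanced subspace, contrary to iii).

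Next let $Z\subseteq X^*$ be infinite dimensional; we may assume it separable. It lies in a band $E_0$ with a weak unit. Since the norm is order continuous, $E_0$ is a function space over a probability space, with $L_\infty\subseteq E_0\subseteq L_1$ [14, 1.b.14]. If the norms of $E_0$ and $L_1$ were equivalent on an infinite dimensional subspace, its mean zero elements would form a balanced subspace, because $\|z^+\|_1=\|z\|_1/2$ for them. Thus

(2.1) the inclusion $E_0\to L_1$ is strictly singular.

So $Z$ contains unit vectors tending to $0$ in $L_1$. By the Kadec–Pełczyński disjointification (see [14, Section 1.c]), a subsequence is almost disjoint. This proves iv).

Finally, assume iv) and suppose that iii) fails. Lemma 1.2 gives a disjoint sequence $(w_n)$ of nonzero vectors with balanced span. Since
$$\Big\|\sum a_nw_n^\pm\Big\|=\Big\|\Big(\sum|a_n|w_n\Big)^\pm\Big\|,$$
both $(w_n^+)$ and $(w_n^-)$ are equivalent to $(w_n)$. This contradicts iv). **q.e.d.**

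Gowers' space $G_u$ [10] is reflexive and has an unconditional basis. Its dual is tight by support [9, Proposition 2.3], so it has no pair of disjointly supported equivalent block sequences. Every infinite dimensional subspace of $G_u^*$ contains a small perturbation of a block sequence. The last paragraph of the proof therefore shows that $G_u$, with an equivalent lattice norm, is conically finite.

On the positive side, there is a sufficient condition that does not mention the order.

**Theorem 2.2.** *Suppose that some bounded operator on $X$ is surjective but not injective; for instance, let $X$ be isomorphic to its hyperplanes. Then $X$ is not conically finite.*

**Proof.** Suppose the contrary, and put $E=X^*$. The adjoint $U$ of the given operator is bounded below and not onto. On the complexification $E_{\mathbb C}$, the index of $U-is$ is negative for $s=0$ and zero for large $s$. The index is locally constant on the upper semi-Fredholm operators, so some $U-is$ with $s>0$ is not upper semi-Fredholm. After rescaling, $s=1$.

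By [13, 2.c.4], there is an infinite dimensional complex subspace $V$ on which $\|(U-i)w\|\le\|w\|/2$. For $w=u+iv\in V$ we have $\operatorname{Re}(U-i)w=Uu+v$, whence $\|w\|\le(1+\|U\|)\|u\|+\|w\|/2$. Thus, for some $c>0$,

(2.2) $\|\operatorname{Re}w\|\ge c\|w\|,\quad w\in V.$

We may take $V$ separable, and contained in the complexification of a band $E_0$ as above. Property (2.1) passes to complexifications, since sums of strictly singular operators are strictly singular. Disjointifying and perturbing as in Lemma 1.2, we may assume, with a smaller $c$, that $V$ is the complex span of disjoint nonzero functions $w_n$.

Fix $N\ge2$. Partition the union of the supports into $S_1,\dots,S_N$, according to which of $N$ equal subintervals of $[0,\pi)$ contains $\arg w_n$ modulo $\pi$. Let $P_r$ be multiplication by $1_{S_r}$.

Pass $N$ times to block subspaces of the real span of $(|w_n|)$. This gives a block subspace on which each $P_r$ is either bounded below or of norm at most $N^{-2}$. By Theorem 2.1 iv), at most one $P_r$ is bounded below. Hence there are $j$ and $f=\sum a_n|w_n|\neq0$ with $\|P_rf\|\le N^{-2}\|f\|$ for all $r\ne j$.

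For a suitable $\theta$, the vector $w=e^{i\theta}\sum a_nw_n$ satisfies $|w|=|f|$, and $|\operatorname{Re}w|\le(\pi/N)|f|$ on $S_j$. So $\|\operatorname{Re}w\|\le(\pi+1)\|w\|/N$. For large $N$ this contradicts (2.2). **q.e.d.**

The index argument at the start of this proof is borrowed from Gowers and Maurey [11].

**3. A Gaussian estimate.** We now work on $[0,1]$ with Lebesgue measure, and write $u^\downarrow$ for the decreasing rearrangement of $|u|$. Put

(3D1) $\lambda(t)=\sqrt{\log(e/t)},\qquad L\log^\alpha L=\{u:\int_0^1u^\downarrow\lambda^{2\alpha}<\infty\}.$

For a nonzero, nonnegative, nonincreasing step function $h$, let

(3D2) $N_h(u)=\int_0^1u^\downarrow h.$

This is a lattice norm, and $\|h\|_1\|u\|_1\le N_h(u)\le\|h\|_\infty\|u\|_1$.

A standard Gaussian variable $g$ satisfies $g^\downarrow\le\sqrt2\,\lambda$, and $g^\downarrow(t)/\lambda(t)\to\sqrt2$ as $t\to0$. So there is $\kappa>0$ with

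(3.1) $\int_0^tg^\downarrow\ge\kappa\int_0^t\lambda,\quad0<t\le1.$

**Proposition 3.1.** *For each infinite dimensional linear subspace $Z$ of $L_1$, and each $h$ as above,*
$$\beta:=\sup\{N_h(z):z\in Z,\ \|z\|_1\le1\}\ge\frac\kappa4\int_0^1h\lambda.$$

**Proof.** Fix $d$. By Dvoretzky's theorem there are $f_1,\dots,f_d\in Z$ with
$$|a|_2\le\Big\|\sum a_if_i\Big\|_1\le2|a|_2,\qquad a\in R^d.$$
Take independent standard Gaussian variables $g_i$ on an auxiliary probability space, and put
$$z=d^{-1/2}\sum g_if_i,\qquad\rho=\Big(d^{-1}\sum f_i^2\Big)^{1/2}.$$
For almost every $\tau\in[0,1]$, the variable $z(\tau)$ is distributed as $\rho(\tau)g$. We have
$$\mathbb E|g|\le\mathbb E\|z\|_1=\mathbb E|g|\int\rho\qquad\text{and}\qquad\mathbb E\|z\|_1\le2.$$
In particular $\int\rho\ge1$.

Fix $t\in(0,1]$ and write $p_t(z)=\int_0^tz^\downarrow$. Choose $\xi$ with $\mathbb P(|g|>\xi)=t$, and let $S$ be the random set $\{\tau:|z(\tau)|>\xi\rho(\tau)\}$. Then $\mathbb E|S|\le t$. By Fubini's theorem and (3.1),
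$$\kappa\int_0^t\lambda\le\mathbb E\int_S|z|\le\mathbb E\big[(1+|S|/t)\,p_t(z)\big].$$
The variable $p_t(z)$ is a $2d^{-1/2}$-Lipschitz function of $(g_i)$. The Gaussian Poincaré inequality gives $\mathbb E|p_t(z)-\mathbb Ep_t(z)|\le2d^{-1/2}$. Since $|S|\le1$, we get
$$\kappa\int_0^t\lambda\le2\,\mathbb Ep_t(z)+2d^{-1/2}/t.$$
Write $h=\sum b_r1_{[0,t_r]}$ with $b_r\ge0$, and add the corresponding inequalities:
$$\kappa\int h\lambda\le2\,\mathbb EN_h(z)+2d^{-1/2}\sum b_r/t_r\le4\beta+2d^{-1/2}\sum b_r/t_r.$$
Now let $d\to\infty$. **q.e.d.**

The role of $\lambda$ here is known. It goes back to Rodin and Semyonov [17], and it governs the strict singularity of inclusions between rearrangement invariant spaces [4]. We have included a proof of the form needed below.

**4. A coded norm.** Call a function *simple* if it is nonnegative, has rational values, and is constant on the intervals of some finite dyadic partition. Assume that

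(4H1) $h_1,h_2,\dots$ are nonzero, nonincreasing simple functions.

Write $N_\nu=N_{h_\nu}$. We consider sequences $x=(x(\nu))_{\nu\ge1}$ of integrable functions, ordered coordinatewise. The *support* of $x$ is $\{\nu:x(\nu)\ne0\}$, and $Jx$ is the restriction of $x$ to $J\subseteq\mathbb N$. Vectors are *successive* if their supports lie in successive finite intervals. A *block subspace* is the linear span of an infinite sequence of successive nonzero vectors.

Let $\mathcal Q$ be the countable set of finitely supported sequences of simple functions. For $f\in\mathcal Q$, put $\langle f,x\rangle=\sum_\nu\int f(\nu)x(\nu)$. Fix the parameters

(4D1) $m_j=2^{2^j},\qquad n_0=1,\qquad n_j=m_j^2(4n_{j-1})^{2^{j+1}+1}\quad(j\ge1).$

Thus $m_{j+1}=m_j^2$ and $m_j\ge4^j$.

Consider the countably many tuples $(k;f_1,p_1,\dots,f_i,p_i)$, where $k$ is odd, $i\ge0$, $f_r\in\mathcal Q$ and $p_r\in\mathbb N$. Choose an injection $\sigma$ from these tuples into the even integers such that

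(4D2) $\sigma(k;f_1,p_1,\dots,f_i,p_i)>\max\{n_k,p_i\}$, where $p_0=0$.

Let $W_0$ consist of those $f\in\mathcal Q$ that are supported by a single index $\nu$ and satisfy $\int f(\nu)|u|\le N_\nu(u)$ for all $u\in L_1$. Let $W_1,W_2,\dots$ be the smallest subsets of $\mathcal Q$ obeying the following rule, in which $W=\bigcup_{j\ge0}W_j$.

(4D3) Let $j\ge1$, $d\le n_j$ and $0=p_0<p_1<\dots<p_d$. Let $f_r\in W$ be supported in $(p_{r-1},p_r]$ for each $r\le d$. If $j$ is odd, require in addition that $f_r\in W_{\sigma(j;f_1,p_1,\dots,f_{r-1},p_{r-1})}$ for each $r\le d$. Then every $f\in\mathcal Q$ with $f\le m_j^{-1}\sum f_r$ belongs to $W_j$.

Each $W_j$ is *solid*: it contains every member of $\mathcal Q$ dominated by one of its elements. Define, with values in $[0,\infty]$,

(4D4) $\|x\|_j=\sup_{f\in W_j}\langle f,|x|\rangle,\qquad\|x\|=\sup_{j\ge0}\|x\|_j.$

Within this section, subscripts on norms always refer to (4D4).

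If $u$ is a dyadic step function, then $N_\nu(u)=\int\tilde h|u|$ for a simple rearrangement $\tilde h$ of $h_\nu$. This $\tilde h$, placed at the index $\nu$, lies in $W_0$ by the Hardy–Littlewood inequality. By density, and by induction on (4D3),

(4.1) $\displaystyle\|x\|_0=\sup_\nu N_\nu(x(\nu)),\qquad\|x\|\le\sum_\nu N_\nu(x(\nu)),\qquad\|x\|_j\le m_j^{-1}\sum_\nu N_\nu(x(\nu))\quad(j\ge1).$

Moreover, for $j\ge1$,

(4.2) $\displaystyle\|x\|_j\le m_j^{-1}\sup\sum_{r\le d}\|J_rx\|$, with equality when $j$ is even.

The supremum is over families of $d\le n_j$ successive finite intervals.

Nonnegative vectors $x_1,\dots,x_N$ form a *$C$-rapid sequence* if there are integers $0=p_0<j_1\le p_1<j_2\le\dots\le p_N$ such that

(4D5) $\operatorname{supp}x_i\subseteq(p_{i-1},p_i],\qquad\|x_i\|\le C,\qquad\|x_i\|_l\le C/m_l\quad(1\le l<j_i).$

**Lemma 4.1.** *Let $j\ge1$, and let $x$ be the sum of a $C$-rapid sequence of length $n_j$. Then*

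(4.3) $\displaystyle\|x\|\le\frac{2Cn_j}{m_j},\qquad\|x\|_l\le\frac{3Cn_j}{m_j\min\{m_l,m_j\}}\quad(l\ge1,\ l\ne j).$

*If in addition $\|x\|_j\le2C$, then*

(4.4) $\|x\|\le2Cn_j/m_j^2.$

**Proof.** For a set $I$ of indices write $x_I=\sum_{i\in I}x_i$. Clearly $\|x_I\|_0\le C$.

Fix $l\ge1$. All the indices $i$ with $j_i\le l$, except possibly the last, have $p_i<l$. For them (4.1) gives $\|x_i\|_l\le Cp_i4^{-p_i}$. So the indices with $j_i\le l$ contribute at most $2C$ to $\|x_I\|_l$. Each remaining index contributes at most $C/m_l$. Hence

(4.5) $\|x_I\|_l\le2C+C|I|/m_l.$

Now take $f\in W_l$, with $f\le m_l^{-1}\sum_{r\le d}f_r$ and cut points $q_1<\dots<q_d$ as in (4D3). At most $n_l$ indices $i$ satisfy $p_{i-1}<q_r<p_i$ for some $r$. Each other $x_i$ is supported in a single interval $(q_{r-1},q_r]$, or beyond $q_d$. Therefore there are disjoint sets $I_1,\dots,I_d\subseteq I$ with
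$$\langle f,x_I\rangle\le2C+m_l^{-1}\Big(Cn_l+\sum_r\|x_{I_r}\|\Big).$$
Consequently, if $a,b\ge0$ and $\|x_I\|\le C(a|I|+b)$ for all $I$, then

(4.6) $\|x_I\|_l\le2C+Cm_l^{-1}\big(a|I|+n_l(1+b)\big)$ for all $I$.

Put $\theta=m_j^{-1}$. Under the additional hypothesis, put $\theta=m_j^{-2}$ instead. Let $b_0=0$ and $b_{s+1}=2+n_{j-1}(1+b_s)$. We claim that

(4.7) $\|x_I\|\le C\big(\max\{2^{-s},\theta\}\,|I|+b_s\big)$ for all $I$ and all $s\ge0$.

For $s=0$ this is the triangle inequality. To pass from $s$ to $s+1$, estimate each $\|x_I\|_l$. Use (4.6) if $1\le l<j$, and (4.5) if $l\ge j$. When $\theta=m_j^{-2}$ and $l=j$, use instead $\|x_I\|_j\le\|x\|_j\le2C$. This proves the claim.

Take $s=2^{j+1}$. Then $2^{-s}=m_j^{-2}$ and
$$b_s\le b_{s+1}\le(4n_{j-1})^{s+1}=n_j/m_j^2.$$
So (4.7) yields (4.4) and the first part of (4.3). The second part follows from (4.5) when $l>j$. When $l<j$, apply (4.6) with $a=m_j^{-1}$ and $b=b_s$, and note that $2m_l\le n_j/m_j$. **q.e.d.**

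**Lemma 4.2.** *Let $Z$ be a $c$-balanced block subspace, $j\ge2$ an even integer, and $p\ge0$. There is $y\in Z$, supported beyond $p$, with*

(4.8) $\|y\|\le6,\qquad\|y^+\|_j\ge c/2,\qquad\|y\|_l\le9/\min\{m_l,m_j\}\quad(l\ge1,\ l\ne j).$

**Proof.** We first show that, for each $k\ge2$, there are successive $v_1,\dots,v_k\in Z$, supported as far out as we wish, such that $\|v_r\|\le1$ and the average $z=k^{-1}\sum v_r$ has $\|z\|\ge1/2$.

Suppose not. By iteration, every sum of $k^s$ successive unit vectors of $Z$, supported far enough out, has norm at most $(k/2)^s$. Take $l$ even and $s$ with $k^s\le n_l<k^{s+1}$. By (4.2), $2^s\le m_l$. Thus $n_l<k^{2^l+1}$, which contradicts (4D1) for large $l$.

For such an average, and for successive intervals $J_1,\dots,J_d$,
$$\sum_r\|J_rz\|\le(k+2d)/k,$$
since each interval meets at most two of the supports without containing them. So (4.2) gives $\|z\|_l\le3/m_l$ whenever $l\ge1$ and $n_l\le k$.

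We may therefore choose inductively averages $z_1,\dots,z_{n_j}\in Z$, supported beyond $p$, so that $(|z_i|)$ is $3$-rapid: given $p_{i-1}$, take $j_i>p_{i-1}$ and use $k=n_{j_i}$. Put $y=(m_j/n_j)\sum z_i$. The upper bounds follow from (4.3). The lower bound follows from $\|z_i^+\|\ge c/2$ and the equality in (4.2). **q.e.d.**

**Theorem 4.3.** *No block subspace is balanced.*

**Proof.** Suppose that $Z$ is a $c$-balanced block subspace. Fix an odd $k$. We choose $j_i,y_i,p_i,f_i$ for $i=1,\dots,n_k$, by induction.

Put $j_i=\sigma(k;f_1,p_1,\dots,f_{i-1},p_{i-1})$. Take $y_i$ from Lemma 4.2, for $j=j_i$ and $p=p_{i-1}$. Choose $p_i\ge j_i$ with $\operatorname{supp}y_i\subseteq(p_{i-1},p_i]$. Finally, choose $f_i\in W_{j_i}$, supported in this interval, with

(4.9) $\langle f_i,y_i^+\rangle\ge c/3,\qquad\langle f_i,y_i^-\rangle\le1/n_k.$

To find $f_i$, start from an element of $W_{j_i}$ that almost attains $\|y_i^+\|_{j_i}$, and restrict it to $\operatorname{supp}y_i$. Multiply its $\nu$-th term by the indicator of a finite union of dyadic intervals that is close in measure to $\{y_i(\nu)>0\}$. The result remains in $W_{j_i}$ by solidity.

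Let $y=\sum y_i\in Z$. Since $m_k^{-1}\sum f_i\in W_k$,

(4.10) $\|y^+\|\ge cn_k/(3m_k).$

By (4.8) and (4D2), the sequence $(y_i^-)$ is $9$-rapid, and its sum is $y^-$. We estimate $\|y^-\|_k$. An element of $W_k$ is dominated by $m_k^{-1}\sum_{r\le d}\varphi_r$, where $d\le n_k$, the cut points are $q_r$, and
$$\varphi_r\in W_{l_r},\qquad l_r=\sigma(k;\varphi_1,q_1,\dots,\varphi_{r-1},q_{r-1}).$$

If $l_r\ne j_i$, then (4.8) and (4D2) give $\langle\varphi_r,y_i^-\rangle\le9/n_k^2$. These pairs $(r,i)$ contribute at most $9$ in total.

If $l_r=j_i$, then the injectivity of $\sigma$ gives $r=i$, and $\varphi_s=f_s$ for all $s<i$. The largest such $i$ contributes at most $6$. Every smaller one has $\varphi_i=f_i$, and contributes at most $1/n_k$ by (4.9).

Thus $\|y^-\|_k\le16/m_k$, and (4.4) yields $\|y^-\|\le18n_k/m_k^2$. On the other hand, $\|y^-\|\ge c\|y\|\ge c\|y^+\|$. Comparison with (4.10) gives $m_k\le54/c^2$. This is impossible for large $k$. **q.e.d.**

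The averages, rapid sequences and coding are the tools of Schlumprecht [18], Gowers and Maurey [11], and Gowers [10], in the mixed Tsirelson format of Argyros and Deliyanni [2]. Here each coordinate is an atomless lattice, and the positive and negative parts of a vector may occupy the same coordinates. The solidity of the norming sets provides for this in (4.9).

**5. Main result (function space case).** A *Banach function space* on $[0,1]$ is a Banach lattice that is an ideal of measurable functions, with $L_\infty\subseteq X\subseteq L_1$. Its Köthe dual is denoted by $X'$. Rearrangement invariant spaces $\mathcal R$ are assumed to have the Fatou property, so that $\mathcal R''=\mathcal R$ [5].

In addition to (4H1), assume that

(5H1) $\displaystyle\sum_\nu\int h_\nu<\infty,\qquad\sup_\nu\int h_\nu\lambda=\infty.$

For $u\in L_1$ put $Du=(u,u,\dots)$, and define

(5D1) $E=\{u\in L_1:\|Du\|<\infty\},\qquad\|u\|_E=\|Du\|.$

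By (4.1),

(5.1) $\displaystyle\sup_\nu N_\nu(u)\le\|u\|_E\le\sum_\nu N_\nu(u).$

Hence $L_\infty\subseteq E\subseteq L_1$, with continuous inclusions. The norm of $E$ is a lattice norm and is lower semicontinuous on $L_1$, so it is complete. Thus $E$ is a Banach function space.

**Theorem 5.1.** *Under* (4H1) *and* (5H1), *the space $X=E'$ is a separable, reflexive, conically finite Banach function space.*

**Proof.** We first note that

(5.2) $\|(p,\infty)Du\|\to0$ as $p\to\infty$, for each $u\in E$.

Otherwise there are $\varepsilon>0$ and infinitely many successive finite intervals $J_r$ with $\|J_rDu\|>\varepsilon$. Then (4.2) gives $\|Du\|\ge\varepsilon n_j/m_j$ for every even $j$, which is absurd.

Suppose that $Z\subseteq E$ is infinite dimensional and $c$-balanced. By (5.1), (5H1) and Proposition 3.1, $Z$ contains unit vectors of arbitrarily small $L_1$-norm. Also,
$$\|[1,p]Du\|\le\|u\|_1\sum_{\nu\le p}\|h_\nu\|_\infty.$$
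Using this and (5.2) alternately, choose unit vectors $u_i\in Z$ and integers $0=p_0<p_1<\dots$ such that
$$w_i=(p_{i-1},p_i]Du_i\qquad\text{satisfies}\qquad\|Du_i-w_i\|\le2^{-i}c/8.$$
The map $D$ is a lattice isometry. By Lemma 1.2, the $w_i$ span a balanced block subspace, contrary to Theorem 4.3. Hence $E$ has no infinite dimensional balanced subspace.

A sublattice isomorphic to $c_0$ or $\ell_1$ would contain such a subspace, spanned by the differences $e_{2n}-e_{2n+1}$ of its basis vectors. So $E$ is reflexive. Its norm is then order continuous, $E$ is separable, and $E^*=E'=X$. Thus $X$ is a separable reflexive function space with $X^*=E$, and Theorem 2.1 applies. **q.e.d.**

**Theorem 5.2.** *For a rearrangement invariant space $\mathcal R$ on $[0,1]$ with the Fatou property, the following are equivalent:*

i) *$\mathcal R\subseteq L\log^{1/2}L$;*

ii) *$L^s(X,\ell_2;X_+)\ne\emptyset$ for every Banach function space $X\subseteq\mathcal R$;*

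iii) *no separable reflexive Banach function space $X\subseteq\mathcal R$ is conically finite.*

**Proof.** Assume i), and let $X\subseteq\mathcal R$. The inclusion $X\to L\log^{1/2}L$ is positive, hence bounded. Take independent standard Gaussian functions $g_n$ on $[0,1]$, and put $Ax=(\int xg_n)_n$.

For finitely supported $a$, the function $G_a=\sum a_ng_n$ satisfies $G_a^\downarrow\le\sqrt2\,|a|_2\lambda$. By the Hardy–Littlewood inequality, $A\in L(X,\ell_2)$. Testing against the indicator of $\{G_a>0\}$ gives
$$\|(A^*a)^+\|\ge\frac{1}{\|1\|_X}\int G_a^+=\frac{|a|_2}{\sqrt{2\pi}\,\|1\|_X}.$$
By continuity, (1.1) holds on all of $\ell_2$. This proves ii), which clearly implies iii).

Suppose now that i) fails. Take $x\in\mathcal R$ with $\|x\|_{\mathcal R}=1$ and $\int x^\downarrow\lambda=\infty$. Approximating $2^{-\nu}x^\downarrow$ from below, choose nonincreasing simple functions $h_\nu$ with
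$$\|h_\nu\|_{\mathcal R}\le2^{-\nu},\qquad\int h_\nu\lambda\ge\nu.$$
Then (4H1) and (5H1) hold. By (5.1) and Hölder's inequality,
$$\|u\|_E\le\sum_\nu\|h_\nu\|_{\mathcal R}\,\|u\|_{\mathcal R'}\le\|u\|_{\mathcal R'},\qquad u\in\mathcal R'.$$
Hence $X=E'\subseteq\mathcal R''=\mathcal R$. By Theorem 5.1, iii) fails. **q.e.d.**

**Corollary 5.3.** *There is a separable, reflexive, conically finite Banach function space $X$ such that $L\log^{1/2}L\subseteq X\subseteq L\log^\alpha L$ for all $0<\alpha<1/2$. In particular, $X$ includes every $L_r$ with $r>1$.*

**Proof.** Take
$$t_\nu=2^{-\nu^24^\nu},\qquad h_\nu=2^{-\nu}t_\nu^{-1}1_{[0,t_\nu]}.$$
Then $\int h_\nu=2^{-\nu}$ and $\int h_\nu\lambda\ge\nu\sqrt{\log2}$, so Theorem 5.1 applies.

For $0<\alpha<1/2$, the norms $\int h_\nu\lambda^{2\alpha}=O\big(2^{-\nu}(\nu2^\nu)^{2\alpha}\big)$ are summable. As in the preceding proof, $X\subseteq L\log^\alpha L$.

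By (5.1), $u^\downarrow(t)\le2^\nu\|u\|_E$ for $t\ge t_\nu$. Since $\lambda(t_\nu)\ge2^\nu\sqrt{\log2}$, it follows that $u^\downarrow\le3\|u\|_E\lambda$ on $(0,1]$. Therefore $L\log^{1/2}L\subseteq E'=X$. **q.e.d.**

The diagonal space (5D1) follows the interpolation scheme of Davis, Figiel, Johnson and Pełczyński [7]. Its combination with a Gowers–Maurey type sum is due to Argyros and Felouzis [3], who used it to produce hereditarily indecomposable spaces. Here the sum is a lattice and the diagonal is a sublattice, so the construction remains within function spaces.

**6. Constrained equations.** Let $M=z+K$ for some $z\in X$, and let $x_0\in M$. Let $T$ map a neighborhood of $x_0$ into a Banach space $Y$. Assume that $T$ is Fréchet differentiable at $x_0$, and put $A=T'(x_0)$. We consider two regularity conditions:

(6H1) $\displaystyle\bigcup_{t>0}tA(M-x_0)=Y;$

(6H2) there is $c>0$ such that, for all small $r>0$, every $y$ with $\|y\|<cr$ equals $Tx-Tx_0$ for some $x\in M$ with $\|x-x_0\|<r$.

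The first is the constraint qualification of Robinson [16] and of Zowe and Kurcyusz [20]. The second is local solvability with a linear estimate, the kind of conclusion reached in [19, Theorem 2.4].

**Theorem 6.1.** *If $X$ is conically finite and either* (6H1) *or* (6H2) *holds, then $Y$ is finite dimensional. If $X$ is not conically finite, both conditions hold for some bounded linear $T$ with infinite dimensional target, at $x_0=z=0$.*

**Proof.** By translation, we may take $z=0$. Let $\pi:Y\to Y/\operatorname{span}\{Ax_0\}$ be the quotient map. For the first assertion, it suffices to show that $\pi A$ is $K$-surjective. Under (6H1) this is immediate.

Under (6H2), fix a small $r$ such that
$$\|Tx-Tx_0-A(x-x_0)\|\le cr/2\qquad\text{whenever }\|x-x_0\|<r.$$
Let $\|y^*\|=1$ and $y^*(Ax_0)=0$. Choose $y$ with $\|y\|<cr$ and $y^*(y)\ge3cr/4$, and let $x\in K$ be given by (6H2). Then
$$y^*(Ax)=y^*(A(x-x_0))\ge cr/4.$$
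Hence $\|(A^*y^*)^+\|\ge cr/\big(4(\|x_0\|+r)\big)$. This is (1.1) for $\pi A$.

For the second assertion, take a $K$-surjective operator with infinite dimensional target. Condition (6H1) holds by definition, and (6H2) follows from the proof of Proposition 1.1. **q.e.d.**

Over the space of Corollary 5.3, then, no differentiable system $Tx=0$, $x\ge0$, with an infinite dimensional Banach target satisfies Robinson's condition at any feasible point. This is stronger than the familiar failure of Slater's condition for cones with empty interior (compare Borwein and Lewis [6]). The positive cone of $L_2$ also has empty interior, yet by Theorem 5.2 it is mapped linearly onto $\ell_2$.
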